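# Sharp Waiting-Time Law for a Distributed On-Orbit Spare Depot with One-Way Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The design of an on-orbit servicing system rests on the relationship between spare capacity and waiting time. This paper determines that relationship to leading order for spares stored around an orbital ring. Failures are Poisson and uniformly located. Each spare makes one transfer, in a fixed direction, without queueing for a servicer. Resupply follows an order-up-to rule with random launch dates and a constant lead time. Let $L$ be the mean lead-time demand and $m$ the safety stock. For $L\to\infty$, $m=L^{\theta+o(1)}$ with $1/2<\theta<1$, and sufficiently frequent launches, the least mean transfer distance over all nonanticipating placement and dispatch policies is asymptotic to $\kappa\ln^{3/2}(L/m)/m$. An explicit policy attains this value. Sending each replacement to the location of the failure that caused it gives asymptotically twice the optimum. The proof also sharpens a classical result: the number of points left unmatched in an up-right matching of two uniform samples of size $n$, divided by $n^{1/2}\ln^{3/4}n$, converges to a constant. Both constants are expressed through a ground-state constant of Otto, Palmieri, and Wagner, whose numerical value is not determined here.

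## Nomenclature

| Symbol | Meaning |
|---|---|
| $A_t$, $D_t$ | locations of all spares supplied, and of all failures, by time $t$ |
| $B_t$, $Q_t$ | locations of backorders, and of stored spares, at time $t$ |
| $C$ | order-up-to level, in modules |
| $c_\star$ | ground-state constant defined in the Appendix |
| $\bar d$ | mean transfer distance, in ring circumferences |
| $F_\nu(r)$ | mean staircase discrepancy of a square of side $r$ |
| $L$ | lead time, in mean times between fleet failures |
| $m$ | safety stock $C-L$, in modules |
| $P$ | time needed to drift once around the ring |
| $W$ | waiting time until a spare reaches the failure |
| $Y_t(x)$ | number of transfers assigned by time $t$ that pass $x$ |
| $\beta$ | launch rate |
| $\omega$, $J$ | sector width, and number of slots per sector |

## I. Introduction

Modular satellites and large constellations make it attractive to keep spares in orbit. The designer of such a system needs to know how much responsiveness each additional spare buys, and which resupply policy makes the best use of the stock.

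Ho et al. [1] studied this question for one depot and one servicer. They coupled a finite-source queue to an order-up-to inventory with exponential launch intervals and a constant lead time. Their curve of waiting time against capacity has a knee. Once stockouts are rare, the curve levels off, because the trips from the depot still have to be made.

Storing spares closer to the customers shortens those trips, as the in-plane spares of a constellation do [2]. The analysis then becomes harder. Every failure draws on the nearest location that still has stock, and every order arrives after the pattern of shortages has changed. A recent review lists the modeling of several depots of this kind among the challenges of space logistics [3]. The terrestrial counterpart, unidirectional lateral transshipment, has been treated by approximation [4].

This paper solves a ring version of the problem asymptotically, for one-way transfers and a long lead time. It keeps the resupply process of Ref. [1] and optimizes over all nonanticipating rules for placing and dispatching spares. Theorem 1 gives the optimal waiting time with its leading constant, and a policy that attains it.

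The main tool is up-right matching, introduced by Karp, Luby, and Marchetti-Spaccamela [5]. Shor [6], Leighton and Shor [7], and Rhee and Talagrand [8] showed that the number of unmatched points has order $n^{1/2}\ln^{3/4}n$. Several dynamic problems inherit the square of this logarithmic factor. Coffman, Gilbert, and Shor [9] obtained the order $\ln^{3/2}m/m$ for a one-way search among $m$ points on a circle, with removed points replaced at random. Braverman and Kuszmaul [10] found the same exponent for linear-probing hash tables with deletions. When matches may go in both directions, Kanoria [11, 12] showed that the optimal order is $\ln m/m$. These results give orders of magnitude, and none involves controlled resupply with a lead time.

Orders of magnitude cannot separate the resupply policies considered here, since these differ by a constant factor. We therefore need a leading constant for up-right matching, whose existence appears not to have been established. Theorem 2 provides it. The closest earlier result, and the main input to our proof, is due to Otto, Palmieri, and Wagner [13]. They proved that a constant exists for a linearized Gaussian model, and they related that model to the nonlinear geometry heuristically. Our method of rounding and counting curves comes from Refs. [7, 13, 14]. The new step is to linearize over a limited range of scales at a time, with the gain from all smaller scales acting as a line tension. Invariance under area-preserving maps then closes a recursion for that tension.

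Section II describes the architecture. Section III states and proves the results. Section IV applies them to the sizing of the stock, and Section V concludes. Results quoted from the literature are collected in the Appendix.

## II. Overview of the Distributed Depot Architecture

The architecture consists of a ring of customers, spares stored along the ring, and launch vehicles. The ring coordinate may be the longitude along an orbit, or the ascending node within a shell of orbital planes.

A spare stays at its storage position until it is assigned to a failure. It then enters a drift orbit and moves toward the customer at a fixed rate and in a fixed direction. This is the situation when drift orbits are available on only one side of the operational altitude. Each spare has its own means of transfer, so transfers can overlap in time. Stored spares are not repositioned.

At each launch opportunity, the operator orders one spare for every failure since the previous opportunity. The operator also chooses the storage position of each spare at that time. The spares become available one lead time later. The fleet is taken to be large enough that failures do not change the fleet failure rate.

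## III. Analytical Model

This section states the problem and the two theorems, develops the matching and inventory submodels, and then combines them.

### A. Problem Statement

The ring is $\mathbb T=\mathbb R/\mathbb Z$. Time is scaled so that failures form a unit-intensity Poisson process on $\mathbb T\times(0,\infty)$. The lead time $L$ is thus also the mean lead-time demand. Launch opportunities form an independent Poisson process of rate $\beta$. There are $C=L+m$ stored spares at time zero.

A failure is assigned a stored spare immediately if one exists. Otherwise it is backordered until deliveries permit an assignment. A spare at $y$ assigned to a failure at $x$ travels the distance $d=(y-x)\bmod 1$. Leaving out the repair itself, the waiting time is

$$W=S_{\rm stockout}+Pd,$$

where $S_{\rm stockout}$ is the time spent on backorder.

A *policy* chooses the initial positions, the destination of each order, and the spare assigned to each failure. It may be randomized, but it may not use future events. We write $\bar d$ for the expected total distance assigned during $[0,t]$, divided by $t$, as $t\to\infty$. Lower bounds on $\bar d$ refer to the limit inferior and upper bounds to the limit superior.

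We consider the regime

$$L\to\infty,\qquad m=L^{\theta+o(1)}\ \text{ for a fixed }\theta\in(1/2,1),\qquad 1/\beta\le m/\ln^3L. \tag{1}$$

Thus the safety stock is larger than the fluctuations of lead-time demand and smaller than its mean.

Put $\ell=\ln L$. Divide the ring into equal *sectors* $(x_0,x_0+\omega]$, each with *slots* at $x_0+j\omega/J$ for $j=1,\dots,J$, where

$$1/\omega=\left\lceil m^2/(L\ell^{5/4})\right\rceil,\qquad J=\lceil L/m\rceil. \tag{2}$$

Two policies are of particular interest. Both start with equally spaced spares, and both dispatch the stored spare with the smallest $d$.

- The *local policy* sends each order to the position of the failure that caused it.
- The *rotating policy* sends the orders caused by successive failures in a sector to the slots of that sector in cyclic order.

With $c_\star>0$ as in Fact A of the Appendix, define

$$\kappa=\frac12\left(\frac{4c_\star}{3}\right)^{3/2},\qquad \delta=\kappa\,\frac{\ln^{3/2}(L/m)}{m}.$$

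**Theorem 1.** *In regime (1), the mean stockout delay is $O(L^{-p})$ for every $p$, and:*

1. *Every policy has $\bar d\ge(1-o(1))\delta$.*
2. *The rotating policy has $\bar d=(1+o(1))\delta$.*
3. *The local policy has $\bar d=(2+o(1))\delta$.*

For the second result, take $n$ red and $n$ blue points, independent and uniform in the unit square. A red point may be matched to a blue point above it and to its right. Let $U_n$ be the number of red points left unmatched by a maximum matching.

**Theorem 2.** *As $n\to\infty$, in probability and in mean,*

$$\frac{U_n}{n^{1/2}\ln^{3/4}n}\longrightarrow 2\left(\frac{2c_\star}{3}\right)^{3/4}.$$

### B. Proposed Model

#### 1. Matching Submodel

Let $\Pi$ and $\Pi'$ be independent unit-intensity Poisson processes in the plane. We use two centered random measures:

$$\Xi=\Pi-\text{area}\quad(\nu=1),\qquad\qquad \Xi=\Pi-\Pi'\quad(\nu=2).$$

Each has variance $\nu$ per unit area, and its law is invariant under area-preserving affine maps.

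A *staircase* in a rectangle $(x,x']\times(s,t]$ is a nondecreasing, left-continuous step function $\gamma:(x,x']\to[s,t]$. The *discrepancy* of the rectangle is the supremum, over staircases, of the $\Xi$-measure of the part of the rectangle on or under $\gamma$. By affine invariance, its mean depends only on the area $a$. We denote that mean by $F_\nu(\sqrt a)$.

For $\nu=2$, Hall's theorem identifies the discrepancy, after a reflection, with the number of unmatched points in an up-right matching. Adding a point changes that number by at most one. Hence

$$\mathbb E U_n=F_2(\sqrt n)+O(\sqrt n),\qquad \operatorname{Var}U_n=O(n). \tag{3}$$

Replacing $\Xi$ by $-\Xi$ does not change $F_\nu$, as is seen by taking complements and rotating the rectangle by a half turn. This gives $F_2\le2F_1$, and Jensen's inequality gives $F_1\le F_2$. By Fact B, both functions have order $r\ln^{3/4}r$.

**Proposition 1.** *For $\nu=1,2$, as $r\to\infty$,*

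$$F_\nu(r)=(1+o(1))\,\sqrt{2\nu}\;r\left(\frac{4c_\star}{3}\ln r\right)^{3/4}.$$

Theorem 2 follows from Proposition 1 and Eq. (3).

To prove the proposition, rotate the plane by $45^\circ$. Monotone curves become graphs of 1-Lipschitz functions. Staircases approximate all such curves, so the suprema are unchanged. Let $\Xi[f]$ be the measure of the region between the graph of $f$ and the horizontal axis, counted negatively below the axis. Set

$$G(b)=F_\nu(b/\sqrt2)/b.$$

The 1-Lipschitz graphs joining two points with horizontal separation $b$ and vertical separation $vb$ fill a rectangle of area $b^2(1-v^2)/2$. A change of reference curve adds only a variable of mean zero. Therefore, over these graphs,

$$\mathbb E\sup_f\Xi[f]=b'G(b'),\qquad b'=b\sqrt{1-v^2}. \tag{4}$$

The function $G$ is bounded on bounded intervals, because $F_\nu(r)\le r^2$. It has order $\ln^{3/4}b$ at infinity.

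Let $\Gamma=\frac43c_\star\nu^{2/3}$. Let $K(\sigma)$ be the least power of two that is at least $\exp(\sigma^{7/20})$.

**Lemma 1.** *For each $\varepsilon>0$, the following statements hold for all sufficiently large $\sigma$, with $K=K(\sigma)$, and for all $b\ge K^2$.*

*(a) If $G\le\sigma$ on $(0,2b]$, then $G(Kb)^{4/3}\le\sigma^{4/3}+(\Gamma+\varepsilon)\ln K$.*

*(b) If $G\ge\sigma$ on $[b/2,b]$, then $G(Kb)^{4/3}\ge\sigma^{4/3}+(\Gamma-\varepsilon)\ln K$.*

*Proof.* Error terms refer to $\sigma\to\infty$ and are uniform in $b$. We estimate

$$Kb\,G(Kb)=\mathbb E\sup_f\Xi[f],$$

where $f$ is 1-Lipschitz on $[0,Kb]$ and vanishes at both ends.

*Step 1: separation of scales.* Put $\eta=1/\lceil\sigma^2\rceil$. A *grid path* is a sequence $z_0,\dots,z_K$ in $\eta b\mathbb Z$ with $z_0=z_K=0$ and slopes $v_i=(z_i-z_{i-1})/b\in[-1,1]$. There are at most $(3/\eta)^K$ grid paths. Rounding the values $f(ib)$ down produces one, since $1/\eta$ is an integer.

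Let $\bar z$ be the step function equal to $z_i$ within distance $b/2$ of $ib$. Then

$$\Xi[\bar z]=\sum_{i=1}^{K-1}V_i(z_i),$$

where $V_i(z)$ is the signed measure of the column of width $b$ centered at $ib$, between heights $0$ and $z$.

On the strip over $[(i-1)b,ib]$, define two suprema of $\Xi[f]-\Xi[\bar z]$ over 1-Lipschitz functions:

- $X_i(z)$ uses the functions with endpoint values $z_{i-1}$ and $z_i$.
- $X_i^+(z)$ uses the functions whose endpoint values round down to $z_{i-1}$ and $z_i$.

With maxima taken over grid paths,

$$\max_z\Big\{\sum_iX_i(z)+\Xi[\bar z]\Big\}\le\sup_f\Xi[f]\le\max_z\Big\{\sum_iX_i^+(z)+\Xi[\bar z]\Big\}. \tag{5}$$

*Step 2: the small scales.* For a fixed grid path, the variables $X_i(z)$ are independent. Each depends on a region of area at most $2b^2$ and changes by at most one when a point is added. The same is true of the variables $X_i^+(z)$. Fact C and the count of grid paths give

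$$\mathbb E\max_z\Big|\sum_i\big(X_i(z)-\mathbb EX_i(z)\big)\Big|=O\big(Kb\sqrt{\ln\sigma}\big), \tag{6}$$

and likewise for $X_i^+$.

The mean of $X_i(z)$ is given by Eq. (4) with $v=v_i$. To bound the mean of $X_i^+(z)$, choose a nearly optimal function using only the points of its strip. Extend it linearly over a distance $\eta b$ on each side, so that it ends at the heights $z_{i-1}$ and $z_i$. The extension is 1-Lipschitz. The measure collected by the added pieces has conditional mean zero, because they lie outside the strip. Under the hypothesis of (a), Eq. (4) therefore yields

$$\mathbb EX_i^+(z)\le\sigma b\sqrt{(1+2\eta)^2-v_i^2}\le\sigma b\left(1+2\eta-\frac{v_i^2}{2(1+2\eta)}\right). \tag{7}$$

*Step 3: the large scales.* Cut the columns between heights $-Kb$ and $Kb$ into cells of height $\eta b$. There are at most $2K^2/\eta$ cells. By the $L^1$ Berry–Esseen bound, the measure of each cell can be coupled to a centered normal variable of the same variance with mean absolute error $O(1)$. Do this independently for all cells, and interpolate with Brownian bridges.

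We obtain independent two-sided Brownian motions $Z_i$, of variance $\nu b$ per unit height, such that

$$\mathbb E\max_z\Big|\Xi[\bar z]-\sum_iZ_i(z_i)\Big|=O(K^2/\eta)=O(Kb). \tag{8}$$

Set $H=b\nu^{1/3}\sigma^{-2/3}$ and $\Lambda=b\nu^{2/3}\sigma^{-1/3}$. For real heights $z_i=Hh_i$, Brownian scaling gives

$$\sum_iZ_i(z_i)-\frac{\sigma b}{2}\sum_iv_i^2=\Lambda\big(\mathcal W(h)-\mathcal D(h)\big), \tag{9}$$

where $\mathcal W$ and $\mathcal D$ are the functionals of Fact A.

*Step 4: the upper bound.* Insert Eqs. (6)–(8) in the right side of Eq. (5), and enlarge the maximum to all real heights. Apply Eq. (9), with $\sigma/(1+2\eta)$ in place of $\sigma$, and Fact A. The result is

$$G(Kb)\le\sigma+(c_\star+o(1))\nu^{2/3}\sigma^{-1/3}\ln K+O\big(\sqrt{\ln\sigma}\big). \tag{10}$$

*Step 5: the lower bound.* Let $h^*$ maximize Eq. (9). By the last part of Fact A and a union bound, the event

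$$\mathcal E=\Big\{\max_i|h_i^*-h_{i-1}^*|\le(\ln K)^{15/8}\Big\}$$

has probability $1-o(1)$. This uses $2(15/8-4/3)>1$. On $\mathcal E$, all slopes of $Hh^*$ are $O(\sigma^{-2/3+21/32})=O(\sigma^{-1/96})$.

On $\mathcal E$, let $z$ be $Hh^*$ rounded down to the grid. Off $\mathcal E$, let $z=0$. In either case $z$ is a grid path whose slopes are uniformly $o(1)$. For every deterministic path with such slopes, Eq. (4) and the hypothesis of (b) give

$$\sum_i\mathbb EX_i(z)\ge\sigma bK-(1+o(1))\frac{\sigma b}2\sum_iv_i^2.$$

Rounding changes each $v_i^2$ by $O(\eta)$. It changes $\sum_iZ_i(z_i)$ by at most $K$ times the largest Brownian oscillation in a cell. That quantity has mean $O\big(Kb\sqrt{\eta\ln(K/\eta)}\big)=o(Kb)$.

Equations (6) and (8) are uniform over grid paths, so they apply to our random choice of $z$. The left side of Eq. (5) thus has mean at least

$$\sigma bK+\Lambda\,\mathbb E\big[\mathcal W(h^*)-\mathcal D(h^*);\,\mathcal E\big]-o(\Lambda)\,\mathbb E\mathcal D(h^*)-O\big(Kb\sqrt{\ln\sigma}\big).$$

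By Fact A, the first expectation is $(c_\star+o(1))K\ln K$ and the second is $O(K\ln K)$. This proves the reverse of inequality (10).

Finally, $\sigma^{-1/3}\ln K\sim\sigma^{1/60}$. This quantity dominates $\sqrt{\ln\sigma}$ and is $o(\sigma)$. Raising the two inequalities to the power $4/3$ proves (a) and (b). ∎

*Proof of Proposition 1.* Fix $\varepsilon\in(0,\Gamma)$ and a large $\sigma_0$. Write $K_j=K(\sigma_j)$.

For the upper bound, set

$$b_0=K_0^3,\qquad b_{j+1}=K_jb_j/2,\qquad \sigma_{j+1}^{4/3}=\sigma_j^{4/3}+(\Gamma+\varepsilon)\ln K_j.$$

Since $G(b)=O(\ln^{3/4}b)$, we have $G\le\sigma_0$ on $(0,b_0]$. The ratio $\ln K_{j+1}/\ln K_j$ is close to one, so $b_j\ge K_j^3$ for all $j$. Every point of $(b_j,b_{j+1}]$ has the form $K_jb$ with $K_j^2\le b\le b_j/2$. By Lemma 1(a) and induction, $G\le\sigma_j$ on $(0,b_j]$.

The recursions give $\sigma_j^{4/3}/\ln b_j\to\Gamma+\varepsilon$ and $\ln b_{j+1}/\ln b_j\to1$. Hence

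$$\limsup_{b\to\infty} G(b)^{4/3}/\ln b\le\Gamma+\varepsilon.$$

For the lower bound, use $G\to\infty$ to choose $b_0\ge K_0^2$ with $G\ge\sigma_0$ on $[b_0,\infty)$. Set

$$b_{j+1}=2K_jb_j,\qquad \sigma_{j+1}^{4/3}=\sigma_j^{4/3}+(\Gamma-\varepsilon)\ln K_j.$$

Then $b_j\ge K_j^2$ for all $j$, and Lemma 1(b) gives $G\ge\sigma_j$ on $[b_j,\infty)$. As before, the limit inferior is at least $\Gamma-\varepsilon$.

Thus $G(b)\sim(\Gamma\ln b)^{3/4}$. The proposition follows from $F_\nu(r)=\sqrt2\,r\,G(\sqrt2\,r)$. ∎

For later use, put

$$g_\nu=\sqrt{2\nu}\left(\frac{4c_\star}3\ln\frac Lm\right)^{3/4},\qquad\text{so that}\qquad \frac{g_\nu^2}{4m}=\nu\delta. \tag{11}$$

#### 2. Inventory Control Submodel

From here on, $\Xi$ denotes the failure process minus area. Put $L'=\lceil L+m/\ell\rceil$ and $T=\lceil L^2\rceil$. Consider a time block $[u,u+T]$, where $u\ge2L$ is an integer. Define

$$e(v)=\ell^{3/5}\sqrt{\omega\max(v,2L)}.$$

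The choices in Eq. (2) give

$$\omega m\sim\frac Lm\,\ell^{5/4},\qquad e(L)=O\Big(\frac Lm\,\ell^{49/40}\Big)=o(\omega m),\qquad J=o(\omega m). \tag{12}$$

**Lemma 2.** *For every $p$, the following statements hold together with probability $1-O(L^{-p})$, uniformly in $u$.*

*(a) For every $t\in[u,u+T]$, all orders caused by failures up to time $t-L'$ have been delivered by time $t$, and fewer than $C$ failures occur in $(t-L',t]$. In particular, the stock is never empty in the block.*

*(b) For every sector $I$ and all integers $u-L'\le s\le t\le u+T$, with $v=t-s$, we have $|\Xi(I\times(s,t])|\le e(v)$. The part of this rectangle under any staircase has $\Xi$-measure at most $F_1(\sqrt{\omega v})+e(v)$ in absolute value.*

*(c) If also $s\ge u$ and $v\le L$, then for every staircase $\gamma$, the number of failures in $I\times(s,t]$ under $\gamma$ exceeds the number in $I\times(s-L',t-L']$ under $\gamma-L'$ by at most $F_2(\sqrt{\omega v})+e(v)$.*

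*Proof.* An interval of length $m/(2\ell)$ contains no launch with probability at most $e^{-\ell^2/2}$. An interval of length $L'+1$ contains at least $C$ failures with probability $\exp(-\Omega(m^2/L))$. Polynomially many intervals of these two kinds suffice to establish (a).

For (b) and (c), apply Fact C with $a=\omega\max(v,2L)$. The two rectangles in (c) are disjoint, so they carry independent samples. Each bound fails with probability $O(\exp(-\ell^{6/5}/16))$, and there are polynomially many choices of $I$, $s$, and $t$. ∎

The number of failures that are outstanding at time $u$ or occur in the block has a second moment polynomial in $L$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(L^{-p})$, for every $p$, to the expected number of backorders and to the expected distance in the block. Little's law then gives the assertion of Theorem 1 about the stockout delay.

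#### 3. Coupling between the Matching and Inventory Control Submodels

Regard $A_t$, $B_t$, $D_t$, and $Q_t$ as counting measures on the ring. The measure $A_t$ includes the initial stock $A_0$.

Associate with each assignment the positively oriented arc $[x,y)$ from the failure to its spare. Let $Y_t(x)$ count the arcs assigned by time $t$ that contain $x$. Then $\int_{\mathbb T}Y_t$ is the total distance assigned, and $Y_t(x)$ is nondecreasing in $t$. Counting endpoints of arcs gives, for $I=(x,x']$,

$$Y_t(x')-Y_t(x)=D_t(I)-A_t(I)+Q_t(I)-B_t(I). \tag{13}$$

If a staircase $\gamma$ takes the values $t_j$ on consecutive arcs $I_j$, write $D(\gamma)=\sum_jD_{t_j}(I_j)$, and similarly for the other measures. A staircase may wind around the ring.

**Lemma 3.** *(a) Under any policy, every staircase $\gamma:(x,x']\to[s,t]$ satisfies*

$$Y_t(x')-Y_s(x)\ge(D-A-B)(\gamma).$$

*(b) Suppose that the nearest spare is always dispatched and that the stock is never empty during $[u,u+T]$. Then for every $x$ there are a point $y\le x$ and a possibly empty staircase $\gamma:(y,x]\to[u,u+T]$ such that*

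$$Y_{u+T}(x)-Y_u(y)=(D-A)(\gamma).$$

*Proof.* For (a), sum Eq. (13) over the steps of $\gamma$. Use $Q_t\ge0$ and the monotonicity of $Y$ in time.

For (b), construct the staircase backward from $(x,u+T)$. At the current time $t$, move left to the first position $y$ that holds a spare. The half-open arc traversed contains no stock and no backorders, so only the terms $D_t-A_t$ remain in Eq. (13).

Let $s$ be the start of the period, up to $t$, during which $y$ has continuously held stock. No arc assigned in that period contains $y$, since a nearer spare would have been passed over. Thus $Y(y)$ is constant over the period.

If $s\le u$, stop at $(y,u)$. Otherwise continue from $y$ at a time just before $s$. Almost surely no failure coincides with a delivery, so this does not change $Y(y)$. The construction ends because the block contains finitely many deliveries. ∎

### C. Solution Method

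We now prove the three numbered assertions of Theorem 1. A single well-chosen staircase gives each lower bound. An estimate valid for all staircases gives the upper bounds.

#### 1. Lower Bounds

Set $w=g_\nu^2L/(4m^2)$, which is less than one for large $L$. Since $\ln\sqrt{wL}\sim\ln(L/m)$, Proposition 1 and Eq. (11) give

$$F_\nu(\sqrt{wL})-wm=(1+o(1))\,\nu\delta L. \tag{14}$$

Suppose that for each $x$ we choose a staircase $\gamma_x$ in $(x,x+w]\times(u,u+L]$. The quantity $B(\gamma_x)$ is at most the number of failures that are on backorder at some time in this period. Integrating Lemma 3(a) over $x$ therefore gives

$$\mathbb E\big[\text{distance assigned in }(u,u+L]\big]\ge\int_{\mathbb T}\mathbb E\,(D-A)(\gamma_x)\,dx-o(1). \tag{15}$$

*An arbitrary policy.* Take $\nu=1$. Choose $\gamma_x$ to attain the discrepancy of its rectangle to within one, using the same measurable rule for every $x$. The failures before time $u$ contribute their mean, so

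$$\mathbb ED(\gamma_x)\ge\mathbb E\int_x^{x+w}\gamma_x(y)\,dy+F_1(\sqrt{wL})-1.$$

Every delivery up to time $u+L$ was decided by time $u$. Hence $(A_t)_{t\le u+L}$ is independent of $\gamma_x$. The law of the shape $\gamma_x(x+\cdot)$ does not depend on $x$. Also, $\mathbb EA_t(\mathbb T)\le C+t-L=t+m$. Averaging over $x$ for each fixed shape yields

$$\int_{\mathbb T}\mathbb EA(\gamma_x)\,dx\le\mathbb E\int_0^w\big(\gamma_0(y)+m\big)\,dy.$$

By Eq. (14), the right side of Eq. (15) is at least $(1-o(1))\delta L$. Summing over successive periods proves assertion 1.

*The local policy.* Take $\nu=2$. Here $A_t\le A_0+D_{t-L}$, so

$$(D-A)(\gamma_x)\ge D(\gamma_x)-D(\gamma_x-L)-A_0((x,x+w]).$$

The difference $D(\gamma_x)-D(\gamma_x-L)$ has two parts. One is the number of failures in $(x,x+w]\times(u-L,u]$, which has mean $wL$. The other is the difference between the counts of two independent Poisson samples under $\gamma_x$. Choose $\gamma_x$ to maximize this second part, whose mean is then $F_2(\sqrt{wL})$.

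The term involving $A_0$ averages to $wC$. Thus the right side of Eq. (15) is at least $F_2(\sqrt{wL})-wm-o(1)$. By Eq. (14), $\bar d\ge(2-o(1))\delta$.

#### 2. Upper Bounds

Let $\nu=1$ for the rotating policy and $\nu=2$ for the local policy. We work on the event of Lemma 2. Let $R_t$ count the destinations of the orders caused by failures up to time $t-L'$. Then $A_t\ge A_0+R_t$ throughout the block.

**Lemma 4.** *Uniformly over staircases $\gamma$ that cross exactly one full sector and take values in $[s',t']\subset[u,u+T]$,*

$$(D-A)(\gamma)\le(1+o(1))\,\nu\delta\,(t'-s').$$

*Proof.* Let $I$ be the sector. Put $s=\lfloor s'\rfloor$, $t=\lceil t'\rceil$, and $v=t-s$. The initial stock contributes $A_0(I)\ge\omega C-1$.

For the local policy, $R(\gamma)=D(\gamma-L')$. The difference $D(\gamma)-R(\gamma)$ equals $\omega L'+\Xi(I\times(s-L',s])$ plus the difference of the two counts in Lemma 2(c). If $v\le L$, we bound that difference by Lemma 2(c). If $v>L$, we apply Lemma 2(b) to the two centered counts separately.

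For the rotating policy, let $n(\tau)$ be the number of failures in $I$ up to time $\tau-L'$. Each slot carries at least $n(\tau)/J-1$ units of $R_\tau$. The slots are the right endpoints of $J$ equal subintervals, and $n\circ\gamma$ is nondecreasing. Therefore

$$R(\gamma)\ge\frac1\omega\int_In(\gamma(y))\,dy-J.$$

Rounding $\gamma(y)$ down to an integer and using Lemma 2(b), we obtain

$$R(\gamma)\ge\int_I\gamma(y)\,dy-\omega L'+\Xi(I\times(0,s-L'])-e(v)-1-J.$$

The same lemma gives

$$D(\gamma)\le\int_I\gamma(y)\,dy+\Xi(I\times(0,s])+F_1(\sqrt{\omega v})+e(v).$$

For both policies it follows that

$$(D-A)(\gamma)\le-\omega(C-L')+J+2+3e(v)+\begin{cases}F_\nu(\sqrt{\omega v}),&v\le L,\\[2pt]2F_1(\sqrt{\omega v}),&v>L.\end{cases} \tag{16}$$

Suppose that $v\le L$. Since $\ln\sqrt{\omega L}\sim\ln(L/m)$, Proposition 1 gives $F_\nu(\sqrt{\omega v})\le(1+o(1))g_\nu\sqrt{\omega v}$, uniformly in $v$. By Eq. (12) and the arithmetic–geometric mean inequality, the right side of Eq. (16) is at most

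$$-1-(1-o(1))\omega m+(1+o(1))g_\nu\sqrt{\omega v}\le-1+(1+o(1))\frac{g_\nu^2}{4m}\,v.$$

Suppose instead that $L<v\le T$. The last two terms of Eq. (16) are then

$$O\big(\ell^{3/4}\sqrt{\omega v}\big)=O\big(\ell^{11/8}v/m\big)=o(\delta)\,v,$$

and the remaining terms sum to at most $-1$.

In both cases $v\le t'-s'+2$. Since $\delta\to0$, the term $-1$ absorbs this rounding. ∎

Let $x$ be a sector boundary, and take the staircase of Lemma 3(b). Extend it to the left, at time $u$, as far as a sector boundary $y_0$. By Eq. (13), the extension introduces an error of at most $Q_u(\mathbb T)\le C$. The extended staircase consists of full sector crossings whose durations sum to at most $T$. Lemma 4 gives

$$Y_{u+T}(x)\le Y_u(y_0)+C+(1+o(1))\nu\delta T.$$

Both policies deliver each order to the sector in which it originated. On any union of sectors, $D_u-A_u$ is therefore the number of outstanding units minus the initial stock. Each of these is at most $C$. Equation (13) gives $|Y_u(y_0)-Y_u(x)|=O(C)$. Since $C=o(\delta T)$,

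$$Y_{u+T}(x)-Y_u(x)\le(1+o(1))\nu\delta T \tag{17}$$

at every sector boundary.

Now let $x$ lie inside a sector with left boundary $x_0$, and put $I'=(x_0,x]$. Within the sector, the complement of $I'$ over any time interval is a region under a staircase. Lemma 2(b) thus gives

$$(D_{u+T}-D_u)(I')\le|I'|T+O\big(\ell^{3/4}\sqrt{\omega T}\big).$$

For either policy, it also gives

$$(A_{u+T}-A_u)(I')\ge(R_{u+T}-R_u)(I')-C\ge|I'|T-O\big(\ell^{3/4}\sqrt{\omega T}+J+\omega T/J+C\big).$$

For the rotating policy, the last step uses the fact that $I'$ contains at least $J|I'|/\omega-1$ slots. All the error terms are $o(\delta T)$; in particular, $\omega/J=O(\ell^{5/4}/m)$. Applying Eq. (13) at times $u$ and $u+T$ extends Eq. (17) to every $x$.

Integration over the ring bounds the distance assigned in the block by $(1+o(1))\nu\delta T$. The exceptional event of Lemma 2 adds $o(1)$ to its expectation. Summing over blocks gives $\bar d\le(1+o(1))\nu\delta$. Together with the lower bounds, this proves Theorem 1. ∎

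## IV. Application Example

Table 1 compares several storage designs in regime (1). All of them use the same one-way transfer and the same order-up-to level. They therefore have the same fill rate, which tends to one, and a fill-rate requirement cannot distinguish among them.

**Table 1. Mean transfer time to leading order.**

| Design | Mean transfer time |
|---|---|
| All spares at one position | $P/2$ |
| Distributed stock, local policy | $2\kappa P\ln^{3/2}(L/m)/m$ |
| Distributed stock, rotating policy | $\kappa P\ln^{3/2}(L/m)/m$ |
| Lower bound for every policy | $\kappa P\ln^{3/2}(L/m)/m$ |

The table shows that capacity beyond the stockout knee continues to reduce the waiting time if the stock is distributed. It also shows the error in a natural shortcut. Treating the stored spares as $m$ independent uniform points would predict a mean transfer time of $P/(m+1)$. By Theorem 1, that prediction is too small by an unbounded factor under every policy.

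Suppose next that the required mean transfer time is $Pd_{\rm req}$, where $1/d_{\rm req}=L^{\theta+o(1)}$, and that the launch condition in Eq. (1) holds. Define

$$m_{\rm req}=\kappa\,\frac{\ln^{3/2}(Ld_{\rm req})}{d_{\rm req}}.$$

Fix $\varepsilon\in(0,1)$ and let $L$ be large. The rotating policy meets the requirement with safety stock $(1+\varepsilon)m_{\rm req}$, and no policy meets it with $(1-\varepsilon)m_{\rm req}$. The corresponding threshold for the local policy is $2m_{\rm req}$. To leading order, the safety stock is also the mean number of spares stored in orbit, so the rotating policy halves the on-orbit stock.

The proof explains the factor of two. The local policy reproduces the random pattern of past failures in its deliveries. These deliveries arrive too late to cancel the small-scale fluctuations that caused them, and so they double the variance that transfers must absorb. The rotating policy responds only to sector totals and spreads its deliveries evenly within each sector.

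These conclusions are asymptotic. The scales in the proof are separated only by powers of $\ln L$, and no accuracy is claimed for a particular fleet size.

## V. Conclusion

This paper determines the leading-order tradeoff between waiting time and safety stock for spares distributed on a ring. The result assumes uniform Poisson failures, a single one-way transfer per spare, frequent launches, and a long lead time, with the safety stock in the range of Eq. (1). Ordering by sector and rotating deliveries among fixed slots is asymptotically optimal, while ordering at the failure locations doubles the mean transfer time. The analysis also establishes the leading constant of random up-right matching in terms of the constant $c_\star$.

Several questions remain open. They include the numerical value of $c_\star$, the corresponding law for two-way transfers, the policy that refills the position of the dispatched spare, and the regime in which one launch carries a quantity comparable to the safety stock.

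## Appendix: Results Used from the Literature

**Fact A** (Ref. [13], Theorem 2, Corollary 1, and Proposition 3 with $s=2$). Let $K$ be a power of two, and let $W_1,\dots,W_{K-1}$ be independent standard two-sided Brownian motions. For $h\in\mathbb R^{K+1}$ with $h_0=h_K=0$, put

$$\mathcal W(h)=\sum_{i=1}^{K-1}W_i(h_i),\qquad \mathcal D(h)=\frac12\sum_{i=1}^K(h_i-h_{i-1})^2.$$

Let $h^*$ be the almost surely unique maximizer of $\mathcal W-\mathcal D$. There is a constant $c_\star\in(0,\infty)$, denoted by $\alpha$ in Ref. [13], such that as $K\to\infty$,

$$\frac{\mathcal W(h^*)-\mathcal D(h^*)}{K\ln K}\to c_\star\quad\text{in }L^1,\qquad\qquad \mathbb E\mathcal D(h^*)=O(K\ln K).$$

Moreover, for a universal constant $c_0$ and every $i$,

$$\mathbb E\exp\left[\left(\frac{h_i^*-h_{i-1}^*}{c_0(1+\ln^{4/3}K)}\right)^2\right]\le e.$$

**Fact B** (Refs. [6–8]). $\mathbb EU_n=\Theta(n^{1/2}\ln^{3/4}n)$.

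**Fact C** (a standard consequence of the inequality in Ref. [15]). Let $X$ be a function of independent Poisson processes whose total mean number of points is at most $2a$. Suppose that adding one point changes $X$ by at most one. Then

$$\ln\mathbb Ee^{\zeta(X-\mathbb EX)}\le4a\zeta^2\qquad\text{for }|\zeta|\le1.$$

Consequently, $\mathbb P(|X-\mathbb EX|\ge y)\le2e^{-y^2/(16a)}$ for $0\le y\le8a$.

## References

[1] Ho, K., Wang, H., DeTrempe, P. A., Sarton du Jonchay, T., and Tomita, K., "Semi-Analytical Model for Design and Analysis of On-Orbit Servicing Architecture," arXiv:1910.03169, 2019.

[2] Jakob, P., Shimizu, S., Yoshikawa, S., and Ho, K., "Optimal Satellite Constellation Spare Strategy Using Multi-Echelon Inventory Control," arXiv:1807.02685, 2018.

[3] Ho, K., "Space Logistics Modeling and Optimization: Review of the State of the Art," arXiv:2306.01107, 2023.

[4] Axsäter, S., "Evaluation of Unidirectional Lateral Transshipments and Substitutions in Inventory Systems," *European Journal of Operational Research*, Vol. 149, 2003.

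[5] Karp, R. M., Luby, M., and Marchetti-Spaccamela, A., "A Probabilistic Analysis of Multidimensional Bin Packing Problems," *ACM Symposium on Theory of Computing*, 1984.

[6] Shor, P. W., "The Average-Case Analysis of Some On-Line Algorithms for Bin Packing," *Combinatorica*, Vol. 6, 1986.

[7] Leighton, T., and Shor, P., "Tight Bounds for Minimax Grid Matching with Applications to the Average Case Analysis of Algorithms," *Combinatorica*, Vol. 9, 1989.

[8] Rhee, W. T., and Talagrand, M., "Exact Bounds for the Stochastic Upward Matching Problem," *Transactions of the American Mathematical Society*, Vol. 307, 1988.

[9] Coffman, E. G., Jr., Gilbert, E. N., and Shor, P. W., "A Selection-Replacement Process on the Circle," *Annals of Applied Probability*, Vol. 3, 1993.

[10] Braverman, M., and Kuszmaul, W., "Tight Analyses of Ordered and Unordered Linear Probing," *IEEE Symposium on Foundations of Computer Science*, 2024.

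[11] Kanoria, Y., "Dynamic Spatial Matching," arXiv:2105.07329, 2021.

[12] Kanoria, Y., "Near-Clairvoyant Dynamic Two-Sided Matching on the Line," arXiv:2611.39087, 2026.

[13] Otto, F., Palmieri, M., and Wagner, C., "On Minimizing Curves in a Brownian Potential," arXiv:2503.12471, 2025.

[14] Ding, J., and Wirth, M., "Correlation Length of the Two-Dimensional Random Field Ising Model via Greedy Lattice Animal," *Duke Mathematical Journal*, Vol. 172, 2023.

[15] Wu, L., "A New Modified Logarithmic Sobolev Inequality for Poisson Point Processes and Several Applications," *Probability Theory and Related Fields*, Vol. 118, 2000.
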